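# Related Public Data Makes Every Estimator Private at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Public data from a related distribution is known to help with the private release of linear queries. We show that it helps with every estimation problem, and we determine the worst-case cost almost exactly. Suppose a non-private estimator, with values in any metric space, has error $\alpha$ on $N$ samples. Suppose also that the private distribution has density at most $C$ relative to an unknown public distribution. We give a pure $\varepsilon$-differentially private estimator that uses $O(CN\log^2N)$ public samples and $N^{1+o(1)}\log(2C)/\varepsilon$ private samples, with error $N^{o(1)}\alpha$. With polynomially more public samples, $O(N\log(CN)/\varepsilon)$ private samples give error $O(\alpha\log N)$. We also show that $\Omega(CN)$ public samples and $\Omega(N\log(CN)/\varepsilon)$ private samples are necessary. No bound depends on the data domain or on the dimension of the parameter.

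## 1 Introduction

Differential privacy [DMNS06] can make an easy statistical problem hard. The number of samples may grow with the size of the data domain, and on an infinite domain even simple tasks can become impossible. One remedy is to supplement the private data with public data, such as an earlier release of the same survey. Such data rarely comes from exactly the population of interest.

Liu, Vietri, Steinke, Ullman, and Wu [LVSUW21] studied this situation for query release. Their algorithm $\mathsf{PMW}^{\mathsf{Pub}}$ privately reweights a public dataset. When the two distributions have bounded Rényi divergence, its error depends on the logarithm of the public sample size, and the size of the domain disappears.

Their analysis relies throughout on linearity. We ask whether the phenomenon does. *Given a modest sample from a related distribution, can every estimator be made private with about as many private samples as it needed without privacy?*

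**Our Contributions.** Let $N$ and $\alpha$ be the sample size and error of a non-private estimator, and let $C$ bound the density ratio.

1. We prove a repair property of random samples. Given $O(CN\log^2N)$ public records, every subset of a typical private sample can be replaced by public records without spoiling the estimate (Proposition 4.1).

2. We present $\mathsf{Est}^{\mathsf{Pub}}$, which uses this property to make any estimator purely differentially private. Both of its sample sizes are near-optimal (Theorems 4.3 and 4.5).

3. We show that a larger public sample gives the optimal private sample size up to a constant factor (Theorem 4.4).

4. We prove lower bounds on both sample sizes, and give applications to query release and distribution learning (Section 5).

The table omits constant factors from the upper bounds and from the lower bounds on sample sizes.

| | Private samples | Public samples | Error |
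|---|---|---|---|
| Sample-and-aggregate | $N^2\log(2C)/\varepsilon$ | $CN$ | $\alpha$ |
| $\mathsf{Est}^{\mathsf{Pub}}$ | $N^{1+o(1)}\log(2C)/\varepsilon$ | $CN\log^2N$ | $N^{o(1)}\alpha$ |
| $\mathsf{Est}^{\mathsf{Pub}}$, any fixed $\eta>0$ | $N^{1+\eta}\log(2C)/\varepsilon$ | $CN\log^2N$ | $\alpha\log N$ |
| Theorem 4.4 | $N\log(CN)/\varepsilon$ | $\widetilde O(CN^7)$ | $\alpha\log N$ |
| Lower bounds | $N\log(CN)/\varepsilon$ | $CN$ | $2\alpha$ |

These results concern sample complexity. Unlike $\mathsf{PMW}^{\mathsf{Pub}}$, our mechanisms are not computationally efficient.

### 1.1 Related Work

Earlier work on public data treats particular tasks. These include classification [ABM19], query release [BCMNUW20], Gaussian estimation [BKS22], and distribution learning [BBCKS23]. The last of these builds candidate outputs from subsets of the public data, as we do. Block et al. [BBDSW24] study learning under a bounded density ratio. Setlur, Thaker, and Ullman [STU25] prove lower bounds under distribution shift.

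The classical way to privatize an arbitrary estimator is sample-and-aggregate [NRS07]. Its recent refinements [LRSS25, SS25] treat real-valued statistics. Transformations from robustness [AUZ23, HKMN23] require a robust estimator and pay for the dimension of its output. For $k$ linear queries on a finite domain $\mathcal X$, Fitzsimons [Fit26] and Zou [Zou26] obtained the optimal pure-privacy sample size $O(\log|\mathcal X|\log k/\varepsilon\alpha^2)$. This is $\log|\mathcal X|/\varepsilon$ times the non-private sample size. We prove an analogous statement, with some loss in accuracy, for all estimators and with the shift in place of $|\mathcal X|$.

We borrow several tools. Distance-penalized envelopes appear in [BCSZ18, Fit26]. The proof of Theorem 4.4 uses a variant of the information bottleneck [TPB99], the link between rate-distortion optimizers and the exponential mechanism [Mir12], and conditioning on a random number of samples [RT12]. Our repair argument is in the spirit of the multi-round method of Park and Pham [PP24].

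## 2 Preliminaries

The data domain $\mathcal X$ is finite or countably infinite. We write $D\in\mathcal X^n$ for the private dataset, $S\in\mathcal X^m$ for the public dataset, and $d$ for Hamming distance. Logarithms are natural unless a base is shown. Throughout, $0<\varepsilon\le1$.

**Definition 2.1 (Differential privacy).** A mechanism $\mathcal M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if
$$\Pr[\mathcal M(D,S)\in E]\le e^{\varepsilon}\Pr[\mathcal M(D',S)\in E]$$
for every $S$, every event $E$, and all $D,D'$ with $d(D,D')=1$.

Fix a pseudometric space $(\Theta,\rho)$, an estimator $A:\mathcal X^N\to\Theta$ with $2\le N\le n$, and numbers $\alpha>0$ and $C\ge1$.

**Definition 2.2 (Instance).** An instance $\omega=(\mu,\nu,\theta)$ consists of distributions $\mu,\nu$ on $\mathcal X$ and a target $\theta\in\Theta$ such that
$$\mu(x)\le C\nu(x)\ \text{ for all }x,\qquad \Pr_{Z\sim\mu^N}[\rho(A(Z),\theta)>\alpha]\le10^{-3}.$$

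The mechanism knows $A$, $\alpha$, and $C$, but not the instance. It receives independent samples $D\sim\mu^n$ and $S\sim\nu^m$. We assume nothing about the behavior of $A$ on $\nu$.

The constant $10^{-3}$ is not restrictive. If $A$ succeeds with any fixed probability above $1/2$, run it on $O(1)$ independent blocks. Return an estimate that is within $2\alpha$ of a majority of the estimates. This gives failure probability $10^{-3}$ at error $3\alpha$. The same device boosts the success probability of our mechanisms.

Let $\sigma$ be a uniformly random tuple of $N$ distinct indices in $[n]$, and let $D_\sigma$ be the corresponding subsample. Each $u\in\mathcal U=[m]^N$ gives a *public candidate* $A_u=A(S_{u_1},\dots,S_{u_N})$. Write
$$\mathcal B(\theta,R)=\{u\in\mathcal U:\rho(A_u,\theta)\le R\}.$$
Our mechanisms always output a public candidate.

## 3 Public Data Assisted Estimation

We first recall the standard approach and then improve it.

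### 3.1 Sample-and-Aggregate

Suppose each dataset $D$ determines nonnegative weights $w_D$ on $\mathcal U$, not all zero. Call the weights *$\lambda$-stable* if $w_D(u)\le e^{\lambda d(D,D')}w_{D'}(u)$ for all $u,D,D'$. Let $\mathsf{Select}(w,R,h)$ be the exponential mechanism [MT07] that outputs $A_u$, where
$$\Pr[u]\propto w_D(u)\exp\Big(2(h+2)\Pr_\sigma\big[\rho(A_u,A(D_\sigma))\le R+\alpha\big]\Big).$$

**Lemma 3.1.** If $w$ is $\lambda$-stable, then $\mathsf{Select}(w,R,h)$ is $\big(2\lambda+4(h+2)N/n\big)$-DP. If
$$\Pr_\sigma[\rho(A(D_\sigma),\theta)\le\alpha]\ge0.9\quad\text{and}\quad w_D(\mathcal B(\theta,R))\ge e^{-h}w_D(\mathcal U),$$
then its output is within $R+2\alpha$ of $\theta$ with probability at least $0.95$.

*Proof.* A given index lies in $\sigma$ with probability $N/n$. Changing one record therefore changes each unnormalized probability, and their sum, by a factor of at most $e^{\lambda+2(h+2)N/n}$.

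The probability in the exponent is at least $0.9$ on $\mathcal B(\theta,R)$ and at most $0.1$ outside $\mathcal B(\theta,R+2\alpha)$. So the failure probability is at most $e^{h-1.6(h+2)}<0.05$. ∎

By rejection sampling, $O(CN)$ public records contain a hidden sample from $\mu^N$ with high probability. Uniform weights on their $N$-subsets give $h=O(N\log 2C)$, and hence $n=O(N^2\log(2C)/\varepsilon)$. To remove the extra factor of $N$, we need stable weights for which $h$ is only logarithmic.

### 3.2 $\mathsf{Est}^{\mathsf{Pub}}$

The following condition plays the role that small best mixture error plays in [LVSUW21].

**Definition 3.2 (Repair and support).** Let $f:\mathcal X^N\to[0,1]$. A tuple $z$ is *$f$-repairable from $S$* if, for every $J\subseteq[N]$, the entries $(z_i)_{i\in J}$ can be replaced by records of $S$ so that the resulting tuple $z'$ satisfies $f(z')\ge f(z)$.

Let $f_\theta(z)=\mathbf 1[\rho(A(z),\theta)\le\alpha]$. We say that $S$ *supports* the pair $(D,\theta)$ if
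$$\Pr_\sigma\big[f_\theta(D_\sigma)=1\text{ and }D_\sigma\text{ is }f_\theta\text{-repairable from }S\big]\ge0.9 .$$

The set of supported pairs is determined by $S$, so it is public. If it is empty, the algorithm returns a fixed candidate.

> **Algorithm 1: $\mathsf{Est}^{\mathsf{Pub}}$**
>
> **Input:** private data $D$, public data $S$, and an integer $1\le\ell\le\log_2N$.
>
> Set $s=N^{1/\ell}$, $L=\log(Nm+1)$, $r=n/(5N)$, $h_0=NL$, $\lambda_0=0$, and $w^0\equiv1$.
>
> **For** $i=0,\dots,\ell-1$:
>
> 1. Set $\kappa_i=h_i/(4s\alpha)$, $\;h_{i+1}=h_i/s+2$, and $\lambda_{i+1}=2\lambda_i+2L/r$.
> 2. **Focus:** for all $E\in\mathcal X^n$ and $\theta\in\Theta$, define a distribution on $\mathcal U$ by
> $$p^i_{E,\theta}(u)\propto w^i_E(u)\,e^{-\kappa_i\rho(A_u,\theta)}.$$
> 3. **Smooth:** for all $E\in\mathcal X^n$, define
> $$w^{i+1}_E(u)=2\sup_{(E',\theta)\text{ supported}}e^{-\lambda_{i+1}d(E,E')}\,p^i_{E',\theta}(u).$$
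>
> **Output:** $\mathsf{Select}\big(w^\ell,\,(1+8s\ell)\alpha,\,L+4\big)$, run on $D$.

The focusing step concentrates the weights near a hypothetical target. The smoothing step removes the dependence on that target. Each round divides $h$ by about $s$ and roughly doubles $\lambda$. The private data is used only in the last line.

## 4 Theoretical Analysis

We first show that a small public sample supports the private data. For one fixed set $J$, a repair exists by rejection sampling. The difficulty is that the same public sample must serve all $2^N$ sets.

**Proposition 4.1.** Let $f:\mathcal X^N\to[0,1]$, $B\ge1$, and $0<\delta<1$. Let $Z\in\mathcal X^N$ be random. Suppose that, for every $J$, the conditional law of $(Z_i)_{i\in J}$ given the other entries is pointwise at most $B^{|J|}\nu^{|J|}$. Let $S\sim\nu^M$ be independent of $Z$, where
$$M=M(B,\delta):=(\lceil\log_2N\rceil+1)\left\lceil\frac{64eBN}{\delta}\log\frac{8N}{\delta}\right\rceil .$$
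Then $Z$ is $f$-repairable from $S$ with probability at least $1-\delta$.

*Proof.* Split $S$ into equal parts $P_0,\dots,P_{\lceil\log_2N\rceil}$. We work with tuples in which some entries are blank. Let $Z^J$ be $Z$ with the entries in $J$ made blank. Let $v[i\leftarrow x]$ be the tuple $v$ with blank $i$ filled by $x$.

Let $F_k(v)$ be the largest value of $f$ over completions of $v$ by records of $P_0,\dots,P_k$. Let $F_{-1}=f$ on tuples without blanks. Define the event
$$\mathcal E_k:\qquad F_k(Z^J)\ge f(Z)\ \text{ for all }J\text{ with }|J|\le2^k .$$
The event $\mathcal E_{-1}$ always holds, and the last event is the desired conclusion.

Fix $k\ge0$ and condition on the parts before $P_k$. Put $j_0=\lfloor2^{k-1}\rfloor$ and $\eta=\delta2^k/(8eBN)<1$. We define a function $g$ recursively on tuples with between $j_0$ and $2^k$ blanks. On tuples with $j_0$ blanks, set $g=F_{k-1}$. If $v$ has more blanks, choose for each blank $i$ a quantile $q_i$ such that
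$$\nu\{x:g(v[i\leftarrow x])>q_i\}\le\eta\le\nu\{x:g(v[i\leftarrow x])\ge q_i\},$$
and set $g(v)=\max_iq_i$.

*Step 1: $g(Z^J)\ge f(Z)$.* Call a set $J$ with $j_0<|J|\le2^k$ *critical* if $g(Z^{J\setminus\{i\}})>g(Z^J)$ for every $i\in J$. Given $Z^J$, this requires each $Z_i$ with $i\in J$ to lie in a fixed set of $\nu$-measure at most $\eta$. So the probability that some set of size $j$ is critical is at most
$$\binom Nj(B\eta)^j\le\Big(\frac{eNB\eta}{j}\Big)^j\le(\delta/4)^j .$$
If $\mathcal E_{k-1}$ holds and no set is critical, induction on $|J|$ gives $g(Z^J)\ge f(Z)$ whenever $j_0\le|J|\le2^k$.

*Step 2: $F_k(Z^J)\ge g(Z^J)$.* Fix $v=Z^J$ and scan $P_k$. Fill the blank with the largest quantile whenever the current record allows this without decreasing $g$. Stop when $j_0$ blanks remain. If the scan reaches that point, then $F_k(v)\ge g(v)$.

Each scanned record is accepted with conditional probability at least $\eta$, and at most $2^k$ acceptances are needed. Since $\eta|P_k|\ge8\cdot2^k\log(8N/\delta)$, a Chernoff bound shows that the scan fails with probability at most $(\delta/8N)^{2^k}$. There are at most $(2N)^{2^k}$ sets $J$. Hence some scan fails with probability at most $(\delta/4)^{2^k}$.

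If neither step fails, then $\mathcal E_{k-1}$ implies $\mathcal E_k$. Summing over $k$, the total failure probability is at most $2\sum_{j\ge1}(\delta/4)^j\le\delta$. ∎

Support is useful because it limits how many different targets occur near any one dataset, even when $\mathcal X$ is infinite. Let $L$ and $r$ be as in Algorithm 1.

**Lemma 4.2.** Fix $S$, a dataset $E$, and an integer $j\ge0$. The set
$$\{\theta: S\text{ supports }(E',\theta)\text{ for some }E'\text{ with }d(E,E')<(j+1)r\}$$
can be covered by at most $2e^{jL}$ balls of radius $2\alpha$.

This yields our first accuracy bound. Its first statement makes no distributional assumption.

**Theorem 4.3.** If $S$ supports $(D,\theta)$, then with probability at least $0.95$ the output of $\mathsf{Est}^{\mathsf{Pub}}$ is within
$$(8\ell N^{1/\ell}+3)\,\alpha$$
of $\theta$. If $m=M(C,10^{-3})=O(CN\log^2N)$, this bound holds with probability at least $0.9$ on every instance.

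The privacy cost of $\mathsf{Est}^{\mathsf{Pub}}$ doubles in each round. With more public data, a different mechanism avoids the doubling.

**Theorem 4.4.** For every integer $1\le\ell\le\log_2N$, there is an $\varepsilon$-DP mechanism with
$$n=O\!\left(\frac{N^{1+1/\ell}\log(CN)}{\varepsilon}\right),\qquad m=O\!\left(CN^{7+3/\ell}\log^2N\,\log(CN)\right)$$
whose error is at most $(2\ell+3)\alpha$ with probability at least $0.8$ on every instance. In particular, $\ell=\lfloor\log_2N\rfloor$ gives $n=O(N\log(CN)/\varepsilon)$ and error $O(\alpha\log N)$.

This mechanism first releases a summary of whatever can be learned cheaply from $N$ private records. Proposition 4.1 is what allows a private summary to be complete in this sense. Given the summary, each increase of the error by $2\alpha$ divides $h$ by $N^{1/\ell}$, up to an additive logarithmic term.

Lemma 4.2 and both theorems are proved in Appendix A.

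### 4.1 Privacy Analysis

**Theorem 4.5.** $\mathsf{Est}^{\mathsf{Pub}}$ is $\varepsilon$-DP whenever $n\ge34\cdot2^\ell N\log(Nm+1)/\varepsilon$.

*Proof.* By the triangle inequality, $w^\ell$ is $\lambda_\ell$-stable, and $\lambda_\ell\le10\cdot2^\ell NL/n$. Since $L\ge1$, Lemma 3.1 bounds the privacy parameter by $(20\cdot2^\ell+28)NL/n\le\varepsilon$. ∎

Three choices of $\ell$ are notable. Each uses $O(CN\log^2N)$ public samples.

- With $\ell\approx\sqrt{\log_2N}$, the private sample size is $N\log(CN)/\varepsilon$ and the error is $\alpha$, each up to a factor $2^{O(\sqrt{\log N})}$.
- With $\ell\approx\eta\log_2N$, we get $n=O(N^{1+\eta}\log(CN)/\varepsilon)$ and error $O_\eta(\alpha\log N)$.
- If $A$ recovers a discrete parameter exactly, take the discrete metric, $\ell=1$, and $\alpha$ tiny. Then $O(N\log(CN)/\varepsilon)$ private samples suffice for exact recovery.

## 5 Lower Bounds and Applications

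### 5.1 Lower Bounds

**Theorem 5.1.** Let $N\ge10$ and $C\ge4$. For each statement below, there is an estimator such that the statement holds for every $\varepsilon$-DP mechanism that succeeds with probability $2/3$ on all instances.

1. Achieving any prescribed multiple of $\alpha$ requires $n=\Omega(N\log(CN)/\varepsilon)$, whatever $m$ is.
2. Achieving any prescribed multiple of $\alpha$ requires $m>CN/30$, whatever $n$ is.
3. For given $n$ and $m$, error less than $2\alpha$ is impossible.

*Proof.* The first two parts are packing arguments [HT10]. Let $\mathcal X=\Theta=\{0,1,2,\dots\}$ with the discrete metric. Take $\alpha$ so small that exact recovery is required. Put $p=5/N$. For $x\ge1$, let $\mu_x$ have mass $p$ at $x$ and the rest at $0$, with target $x$. The estimator that returns its largest record succeeds with probability at least $1-e^{-5}$. To meet Definition 2.2 exactly, we use $p=7/N$ instead, which gives failure probability at most $e^{-7}<10^{-3}$.

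(1) Let $K=\lfloor CN/10\rfloor\ge4$. Let $\nu$ have mass $0.3$ at $0$ and mass $0.7/K$ at each of $1,\dots,K$. Then $\mu_x\le C\nu$ for all $x\in[K]$. By Markov's inequality, $D$ has at most $42n/N$ nonzero records with probability at least $5/6$. Group privacy gives
$$\Pr[\mathcal M(0^n,S)=x]\ge\tfrac12e^{-42\varepsilon n/N}\quad\text{for all }x\in[K].$$
Summing over $x$ gives $n\ge N\log(K/2)/(42\varepsilon)$.

(2) Let $\nu_x$ have mass $p/C$ at $x$ and the rest at $0$, so that $\mu_x\le C\nu_x$. If $m\le CN/30$, then $S\ne0^m$ with probability at most $7/30$. Hence $\Pr[\mathcal M(0^n,0^m)=x]\ge0.4e^{-\varepsilon n}$ for infinitely many $x$, which is impossible.

(3) Let $\nu$ be uniform on $\mathcal X=[K]\times[4]$, with $K$ large. For $v\in[4]^K$, let $\mu_v$ be uniform on the graph $\{(i,v_i):i\in[K]\}$, with target $v$. On $\Theta=\mathcal X\cup[4]^K$, put each $v$ at distance $1$ from the points of its graph. Put all other distinct pairs at distance $2$. Returning the first record gives error $\alpha=1$.

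Error below $2$ requires outputting $v$ or a point of its graph. Take $v$ uniform. The output equals $v$ with probability at most $4^{n-K}$. Replacing any one record by a fixed record shows that the output shares its first coordinate with probability at most $e^\varepsilon/K$. An output whose first coordinate does not occur in $D$ lies on the graph with probability $1/4$. So the success probability is at most $4^{n-K}+ne^\varepsilon/K+1/4<2/3$. ∎

### 5.2 Applications

**Query release.** Let $\mathcal Q$ be a class of counting queries with VC dimension $v$. Let $A$ return the empirical distribution, and let $\rho(\mu,\mu')=\sup_{q\in\mathcal Q}|q(\mu)-q(\mu')|$. The VC inequality gives non-private error $O(\sqrt{v/N})$. For target error $\tau$, Theorems 4.3 and 4.5 give
$$n=(v/\tau^2)^{1+o(1)}\log(2C)/\varepsilon,\qquad m=C\,(v/\tau^2)^{1+o(1)}.$$
With more public data, Theorem 4.4 gives $n=\widetilde O(v\log(2C)/\tau^2\varepsilon)$. As in [LVSUW21], the output is a synthetic dataset made of public records. Here privacy is pure and $\mathcal Q$ may be infinite.

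**Distribution learning.** Take $\rho$ to be total variation, Hellinger, or Wasserstein distance. Suppose a class is learnable at rate $O(N^{-c})$ for some $c>0$. By Theorem 4.4, it is privately learnable at rate $\widetilde O\big((\varepsilon n/\log 2C)^{-c}\big)$ with shifted public data. The learner need not be robust.

**Rényi divergence.** Suppose only that $\mathrm D_2(\mu\|\nu)=\log\sum_x\mu(x)^2/\nu(x)\le\Delta$. By Markov's inequality, the set where $\mu/\nu>100ne^\Delta$ has $\mu$-mass at most $1/(100n)$. Conditioning $\mu$ on the complement of this set changes the law of $D$ by at most $0.01$ in total variation. After boosting $A$ as in Section 2, our theorems apply with $C=200ne^\Delta$. The factor $\log(CN)$ becomes $O(\Delta+\log(N/\varepsilon))$.

**Disjoint supports.** Theorem 4.3 also covers some mutually singular pairs. Suppose $\mu$ can be coupled to a distribution $\mu'\le C\nu$. Suppose also that swapping any records of a tuple with their coupled partners moves $A$ by at most $\alpha$. Apply Proposition 4.1 to $\mu'$ at radius $2\alpha$, and then swap back the entries that were not replaced. This shows that $S$ supports $(D,\theta)$ at radius $3\alpha$ with probability at least $0.98$.

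## 6 Conclusion and Discussion

The benefit of related public data extends from linear queries to all estimation problems. The shift enters the public sample size linearly and the private sample size logarithmically, and both dependences are necessary.

Three questions remain. First, can one mechanism attain both lower bounds up to logarithmic factors? Our near-linear public sample size comes with an $N^{o(1)}$ loss elsewhere. Second, is the factor $\log N$ in the error needed at the optimal private sample size? We prove only that a factor $2$ is. Third, which nonlinear estimators admit an efficient version of these mechanisms?

## A Appendix

### A.1 Proofs for $\mathsf{Est}^{\mathsf{Pub}}$

*Proof of Lemma 4.2.* Let $\mathcal L_\sigma$ be the set of values of $A$ on tuples obtained from $E_\sigma$ by replacing at most $j$ entries with records of $S$. Then $|\mathcal L_\sigma|\le(Nm+1)^j=e^{jL}$.

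Let $(E',\theta)$ be supported, with $d(E,E')<(j+1)r$. The expected number of positions where $E_\sigma$ and $E'_\sigma$ differ is less than $(j+1)/5$. So they differ in at most $j$ positions with probability at least $0.8$. With probability at least $0.7$, in addition, $E'_\sigma$ is $f_\theta$-repairable and has $f_\theta(E'_\sigma)=1$. Repairing the differing positions then gives a point of $\mathcal L_\sigma$ within $\alpha$ of $\theta$.

If $k$ such targets are pairwise more than $2\alpha$ apart, no point of $\mathcal L_\sigma$ serves two of them. Taking expectations gives $0.7k\le e^{jL}$. A maximal family of such targets provides the centers of the cover. ∎

*Proof of Theorem 4.3.* Put $R_i=(1+8si)\alpha$. The weights $w^i$ are positive and $\lambda_i$-stable. We show by induction that

- (a) $w^i_E(\mathcal U)\le e^{h_i}$ for every $E$, and
- (b) $w^i_E(\mathcal B(\theta,R_i))\ge1$ for every supported pair $(E,\theta)$.

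For $i=0$, (a) holds because $m^N\le e^{NL}$. Property (b) follows by taking $J=[N]$ in Definition 3.2.

Assume both properties for $i$, and let $(E,\theta)$ be supported. The mass of $p^i_{E,\theta}$ outside $\mathcal B(\theta,R_{i+1})$ is at most
$$\frac{e^{h_i}e^{-\kappa_iR_{i+1}}}{e^{-\kappa_iR_i}}=e^{-h_i}\le\frac12 .$$
Since $w^{i+1}_E\ge2p^i_{E,\theta}$, property (b) holds for $i+1$.

For (a), fix $E$ and an integer $j\ge0$. Consider a supported pair $(E',\theta)$ with $jr\le d(E,E')<(j+1)r$. Let $\theta_0$ be a center from Lemma 4.2 with $\rho(\theta,\theta_0)\le2\alpha$. Comparing numerators and normalizing constants gives
$$p^i_{E',\theta}(u)\le e^{2\lambda_id(E,E')+4\kappa_i\alpha}\,p^i_{E,\theta_0}(u).$$
By the choice of $\lambda_{i+1}$ and $\kappa_i$,
$$e^{-\lambda_{i+1}d(E,E')}p^i_{E',\theta}(u)\le e^{-2jL+h_i/s}\,p^i_{E,\theta_0}(u).$$
Bound the supremum defining $w^{i+1}_E$ by the sum of the right side over all $j$ and all centers. Summing over $u$ gives
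$$w^{i+1}_E(\mathcal U)\le2\sum_{j\ge0}2e^{jL}e^{-2jL+h_i/s}\le e^{h_i/s+2}.$$
This completes the induction.

Since $s\ge2$ and $s^\ell=N$, we have $h_\ell\le L+4$. Lemma 3.1 now proves the first statement.

For the second statement, note that $D_\sigma\sim\mu^N$. By Proposition 4.1, it is $f_\theta$-repairable with $f_\theta(D_\sigma)=1$, except with probability $0.002$. By Markov's inequality, $S$ supports $(D,\theta)$ with probability at least $0.98$. ∎

### A.2 Proof of Theorem 4.4

We use the chain rule, data processing, and two standard variational facts.

- **(DV)** $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$, with equality when $P\propto Qe^\phi$.
- **(MI)** $I(X;Y\mid W)$ is the minimum, over kernels $\pi$, of $\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Y,W)\,\|\,\pi(\cdot\mid W)\big)$. The minimum is attained by $\mathrm{law}(X\mid W)$.

**Parameters.** Set
$$\beta=2N^{1/\ell}\ge4,\qquad K=\lceil\beta N\rceil,\qquad\delta=\min\{10^{-3},1/(KN)\},\qquad M=M(eC,\delta),$$
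$$L=\log(NM),\qquad\Lambda=KNL,\qquad T=\lceil\Lambda^2/L\rceil,\qquad n=\lceil700\beta NL/\varepsilon\rceil .$$
The public data consists of pools $P_0,\dots,P_T$ of $M$ records each. These choices give the stated sample sizes.

In this proof, candidates are formed from $P_0$ alone. Thus $\mathcal U=[M]^N$ and $\log|\mathcal U|\le NL$.

**Reduction to a prior.** The $\varepsilon$-DP mechanisms with outputs in $\mathcal U$ form a convex set that is compact in the product topology. The success probability on an instance is an affine function on this set. It is continuous because it is a uniform limit of finite sums. By the minimax theorem and the finite intersection property, it suffices to achieve average success $0.8$ under each finitely supported prior on instances.

Fix such a prior and draw $\omega=(\mu,\nu,\theta)$ from it. Let $Z=D_\sigma$, where $\sigma$ is independent of all other variables. Conditional distributions on finite alphabets are taken to be uniform when the conditioning event is null.

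**Critics.** A *critic* is a sequence of functions $c_t(y,z)$, for $t\in[T]$, with the following properties:

- $c_t$ may depend on $P_{\le t}$;
- $c_t$ is $L$-Lipschitz in $z\in\mathcal X^N$ for Hamming distance;
- $\mathbb E[e^{c_t(y,Z)}\mid P_{\le t}]=1$ for each $y$.

On null values of $P_{\le t}$ we set $c_t=0$. These properties imply $|c_t|\le NL$. For a random variable $Y$ generated from $(\omega,D,S)$, define
$$\mathrm{gain}(c,Y)=\frac1T\sum_{t=1}^T\mathbb E\,c_t(Y,Z),\qquad G(Y)=\frac1T\sum_{t=1}^TI(Y;Z\mid P_{\le t}).$$
By (DV), $\mathrm{gain}(c,Y)\le G(Y)$. The next lemma shows that the Lipschitz restriction costs very little.

**Lemma A.1.** Suppose $Y$ takes values in a set $\mathcal Y$ with $\log|\mathcal Y|\le\Lambda$. Suppose its law given $(\omega,D,S)$ is $1$-DP in $D$. Then some critic has $\mathrm{gain}(c,Y)\ge G(Y)-6L$.

*Proof.* Fix $t$, and let $f_y(z)=\Pr[Y=y\mid Z=z,P_{<t}]$. With $\sup\emptyset=0$, define
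$$W(y,z)=\frac1{|\mathcal Y|}+\sup\big\{e^{-Ld(z,z')}f_y(z'):z'\text{ is }f_y\text{-repairable from }P_t\big\}.$$
Then $\log W$ is $L$-Lipschitz in $z$.

Suppose a repairable $z'$ differs from $z$ exactly on $J$. Repairing $J$ gives one of at most $M^{|J|}$ tuples determined by $z$, $J$, and $P_t$. At each such tuple, the values $f_y$ sum to $1$. Hence
$$\sum_yW(y,z)\le1+\sum_{J\subseteq[N]}(Me^{-L})^{|J|}=1+(1+1/N)^N\le4 .$$
Let $\overline W(y)=\mathbb E[W(y,Z)\mid P_{\le t}]$ and $c_t=\log(W/\overline W)$. This defines a critic.

Let $\delta_t$ be the probability that $Z$ is not $f_Y$-repairable from $P_t$. We have $W(Y,Z)\ge f_Y(Z)$ when it is repairable, and $W\ge e^{-\Lambda}$ always. Thus
$$\mathbb E\log W(Y,Z)\ge-H(Y\mid Z,P_{<t})-\delta_t\Lambda .$$
Since $\sum_y\overline W(y)\le4$, we also have $-\mathbb E\log\overline W(Y)\ge H(Y\mid P_{\le t})-\log4$. Adding the two bounds gives
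$$\mathbb E\,c_t(Y,Z)\ge I(Y;Z\mid P_{\le t})-I(Y;P_t\mid Z,P_{<t})-\delta_t\Lambda-\log4. \tag{1}$$

To bound $\delta_t$, keep $(\omega,Z,P_{<t},Y)$ and replace $P_t$ by a fresh sample from $\nu^M$. Condition on $\omega$, $P_{<t}$, and $Y=y$. The function $f_y$ is now fixed. The law of $Z$ is proportional to
$$\mu^N(z)\Pr[Y=y\mid\omega,P_{<t},Z=z].$$
By the privacy assumption, the second factor changes by a factor of at most $e$ when one entry of $z$ changes. So Proposition 4.1 applies with $B=eC$, and repair from the fresh sample fails with probability at most $\delta$.

The KL divergence of the true joint law from this modified law is $I(Y;P_t\mid\omega,Z,P_{<t})$. Applying (DV) to the indicator of failure gives
$$\delta_t\le I(Y;P_t\mid\omega,Z,P_{<t})+2\delta. \tag{2}$$

By the chain rule, the subtracted information term in (1) sums over $t$ to at most $H(Y)\le\Lambda$. The same holds for the information term in (2). Therefore
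$$G(Y)-\mathrm{gain}(c,Y)\le\Lambda/T+\Lambda^2/T+2\delta\Lambda+\log4\le6L.\qquad\blacksquare$$

**Lemma A.2.** There is an $(\varepsilon/2)$-DP mechanism whose output $Y$ has the following property. For every $U\in\mathcal U$ generated from $(\omega,S,Y)$ with fresh randomness,
$$\frac1T\sum_{t=1}^TI(U;Z\mid Y,P_{\le t})\le\frac1\beta I(U;\omega\mid Y,S)+7L .$$

*Proof.* For $0\le k\le K$, let $V_k$ be the supremum of
$$\beta\,\mathrm{gain}(c,Y)-I(Y;D\mid S) \tag{3}$$
over all critics and all channels from $(D,S)$ to $Y\in\mathcal U^k$, private or not. Then $0\le V_k\le\beta NL\le KL$. So some $k<K$ satisfies $V_{k+1}\le V_k+L$. For this $k$, choose a channel and a critic with value at least $V_k-L$.

We may take the channel to be private. Let $\pi(\cdot\mid S)$ be its output law given $S$, and replace the channel by
$$\Pr[Y=y\mid D,S]\propto\pi(y\mid S)\exp\Big(\frac\beta T\sum_{t=1}^T\mathbb E_\sigma\,c_t(y,D_\sigma)\Big).$$
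By (DV) and (MI), this does not decrease (3). The exponent has sensitivity at most $\beta LN/n\le\varepsilon/4$. So the new channel is $(\varepsilon/2)$-DP, and its output satisfies
$$\beta G(Y)-I(Y;D\mid S)\ge V_k-L. \tag{4}$$

Now let $U$ be as in the statement. The law of $(Y,U)\in\mathcal U^{k+1}$ given $(\omega,D,S)$ is $1$-DP in $D$, so Lemma A.1 applies. Averaging over $\omega$ given $(D,S)$ shows that $(Y,U)$ is also the output of a channel from $(D,S)$. Hence
$$\beta G(Y,U)-6\beta L-I(Y,U;D\mid S)\le V_{k+1}\le V_k+L. \tag{5}$$
Subtracting (4) from (5) and using the chain rule gives
$$\frac\beta T\sum_{t=1}^TI(U;Z\mid Y,P_{\le t})\le I(U;D\mid Y,S)+6\beta L+2L .$$
Finally, $I(U;D\mid Y,S)\le I(U;\omega\mid Y,S)$ by data processing, and $2L\le\beta L$. ∎

Fix this $Y$, and write $\mathcal B_i=\mathcal B(\theta,(2i+1)\alpha)$. Let $\mathcal G$ be the event that
$$\mathcal B_0\ne\emptyset\qquad\text{and}\qquad\Pr[\rho(A(Z),\theta)\le\alpha\mid\omega,S,Y]\ge\tfrac12 .$$
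This event is determined by $(\omega,S,Y)$. The first condition fails with probability at most $0.002$, by Proposition 4.1 with $J=[N]$. The second fails with probability at most $0.002$, by Markov's inequality.

**Lemma A.3.** There are distributions $\pi_i$ on $\mathcal U$, determined by $(Y,S)$, such that the numbers $h_i=\mathbb E\big[\mathbf 1_{\mathcal G}\log(1/\pi_i(\mathcal B_i))\big]$ satisfy
$$h_0\le NL,\qquad h_{i+1}\le2h_i/\beta+16L .$$

*Proof.* Let $\pi_0$ be uniform. Given $\pi_i$, draw $U$ from $\pi_i$ conditioned on $\mathcal B_i$ if $\mathcal G$ holds, and from $\pi_i$ otherwise. By (MI), $I(U;\omega\mid Y,S)\le h_i$. By Lemma A.2, some $t$ satisfies
$$I(U;Z\mid Y,P_{\le t})\le h_i/\beta+7L .$$
Let $\pi_{i+1}$ be the law of $U$ given $(Y,P_{\le t})$. Define
$$\mathcal B_Z=\mathcal B(A(Z),(2i+2)\alpha),\qquad\phi=\mathbf 1[U\in\mathcal B_Z]\log\frac1{\pi_{i+1}(\mathcal B_Z)}\ge0 .$$
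The set $\mathcal B_Z$ is determined by $Z$ and $P_0$. If $U$ and $Z$ were drawn independently given $(Y,P_{\le t})$, then $\mathbb Ee^\phi$ would be at most $2$. So (DV) gives
$$\mathbb E\phi\le h_i/\beta+7L+\log2 .$$

When $\mathcal G$ holds and $\rho(A(Z),\theta)\le\alpha$, we have $U\in\mathcal B_i\subseteq\mathcal B_Z\subseteq\mathcal B_{i+1}$. In that case $\phi\ge\log(1/\pi_{i+1}(\mathcal B_{i+1}))$. This lower bound is determined by $(\omega,S,Y)$. The second condition in $\mathcal G$ therefore gives $\mathbb E\phi\ge h_{i+1}/2$. Combining the two bounds proves the lemma. ∎

**The mechanism.** Release $Y$, and then run $\mathsf{Select}(\pi_\ell,(2\ell+1)\alpha,330L)$.

For fixed $(Y,S)$, the weights $\pi_\ell$ do not depend on $D$. By Lemma 3.1, the second step has privacy parameter $4(330L+2)N/n\le\varepsilon/2$. By composition, the mechanism is $\varepsilon$-DP.

Since $2/\beta=N^{-1/\ell}\le1/2$, Lemma A.3 gives $h_\ell\le33L$. By Markov's inequality, $\pi_\ell(\mathcal B_\ell)\ge e^{-330L}$ except with probability $0.1+0.004$. Also by Markov's inequality, $\Pr_\sigma[\rho(A(D_\sigma),\theta)\le\alpha]\ge0.9$ except with probability $0.01$. When both hold, Lemma 3.1 gives error at most $(2\ell+3)\alpha$ except with probability $0.05$. The total failure probability is less than $0.2$, which proves Theorem 4.4. ∎
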